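# Uniqueness and Multiplicity of Departure Time Equilibria in the Generalized Bathtub Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A departure time choice model predicts congestion only if its equilibrium is unique, or if one equilibrium can be singled out. Ameli et al. (2022) formulated the departure time user equilibrium (DTUE) of the generalized bathtub model as a mean field game and left its uniqueness open. This paper determines exactly which speed functions guarantee uniqueness. We first consider a common trip length with any distribution of desired arrival times. We show that the equilibria are the fixed points of an order-preserving map. They therefore form a complete lattice, and one of them is best for every traveler. The equilibrium is unique for all such demands and all $\alpha$-$\beta$-$\gamma$ preferences if and only if network production is strictly increasing in accumulation. When production has positive slope, iterating the map converges geometrically from any starting point. We then let trip lengths vary and show that the criterion changes completely. Uniqueness holds for every demand if and only if speeds can never fall far enough to make early or late arrival worthwhile. Immediately beyond that threshold, every speed function admits a smooth demand with several equilibria, even without hypercongestion.

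## 1. Introduction

Planners use equilibrium models of the morning commute to compare work schedules, prices and investments. Such comparisons presume that the data determine the congestion pattern. For the bottleneck model of Vickrey (1969), this presumption is justified. Smith (1984) proved existence and Daganzo (1985) proved uniqueness with distributed desired arrival times. Lindsey (2004) treated several user classes. Further results for heterogeneous users appear in Akamatsu et al. (2021) and Bar-Gera, Boyles, and Ravner (2026). A bottleneck, however, has neither trip lengths nor a throughput that falls under heavy load. Both matter at the scale of a city.

### 1.1. Bathtub models

In a bathtub model (Vickrey 2020), all vehicles move at a common speed $V(c)$, where the accumulation $c$ is the mass of vehicles on the road. The generalized model of Jin (2020) allows any distribution of trip lengths. The production $P(c)=cV(c)$ is the total distance driven per unit of time. We speak of *hypercongestion* when additional vehicles fail to increase production.

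### 1.2. Departure time choice problem

For identical travelers, Arnott, Kokoza, and Naji (2016) constructed equilibria in which masses of travelers follow one another. Arnott and Buli (2018) computed equilibria with smooth preferences and found that cost can be a backward-bending function of population. Zhong et al. (2021) derived necessary conditions. For heterogeneous trip lengths, Fosgerau (2015) and Lamotte and Geroliminis (2018) studied how travelers sort. The latter also obtained the speed-ratio optimality conditions used below.

Ameli et al. (2022) allowed a joint distribution of trip lengths and desired arrival times. They proved that approximate equilibria exist, computed them with a heuristic, and listed uniqueness as an open problem. Ameli et al. (2024) studied the corresponding social optimum. To our knowledge, no uniqueness criterion is available for distributed desired arrival times, even when all trips have the same length.

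### 1.3. Order methods and contributions

Our first result (Theorem 1) shows that, with a common trip length, hypercongestion is exactly the obstacle to uniqueness. It also describes the equilibrium set when uniqueness fails. Lattice arguments are familiar in mean field games with complementarities (Adlakha and Johari 2013), but travelers avoid congestion, so their best responses do not preserve order. We construct a different map that has the same fixed points and does preserve order. We then combine order with a conservation law, in the spirit of Crandall and Tartar (1980).

Our second result (Theorem 2) treats the full model of Ameli et al. (2022). It gives a sharp threshold for uniqueness that has no connection with hypercongestion. Multiplicity is known in static congestion games with class-specific costs (Meunier and Pradeau 2014). Here it occurs although all travelers share one speed and one set of cost parameters.

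Section 2 defines the problem. Sections 3 and 4 treat common and heterogeneous trip lengths. Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Definition

**Table 1. List of notations**

| Symbol | Meaning |
|---|---|
| $x,\ \theta,\ a$ | Trip length, desired arrival time, actual arrival time |
| $m,\ M$ | Demand measure on pairs $(x,\theta)$, and its total mass |
| $c(t)$ | Accumulation at time $t$ |
| $V,\ p=1/V,\ P(c)=cV(c)$ | Speed, pace and production functions |
| $z_c,\ d_c,\ J_c$ | Characteristic travel distance, departure time, cost |
| $r=\frac{\alpha}{\alpha-\beta},\ q=\frac{\alpha+\gamma}{\alpha}$ | Pace ratios that offset earliness and lateness |
| $r_*$ | $\min\{r,q\}$ |

**Assumption 1.** The function $V:[0,\infty)\to(0,\infty)$ is $C^1$ with $V'<0$. The cost parameters satisfy $\alpha>\beta>0$ and $\gamma>0$. The demand $m$ is a finite positive measure with compact support in $(0,\infty)\times\mathbb R$.

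A *profile* is a bounded measurable function $c\ge0$ on $\mathbb R$. Profiles that agree almost everywhere (a.e.) are identified. Given a profile, put

$$z_c(t)=\int_0^tV(c(t'))\,dt',\qquad d_c(a,x)=z_c^{-1}\big(z_c(a)-x\big).$$

A traveler of type $(x,\theta)$ who arrives at $a$ departs at $d_c(a,x)$ and pays

$$J_c(a;x,\theta)=\alpha\big(a-d_c(a,x)\big)+\beta(\theta-a)_++\gamma(a-\theta)_+ .$$

**Definition 1.** A profile $c$ is an *equilibrium* if there is a measure $E$ on triples $(a,x,\theta)$, with $(x,\theta)$-marginal $m$, such that

$$c(t)=E\{d_c(a,x)\le t<a\}\quad\text{for a.e. }t, \tag{1}$$

and $a$ minimizes $J_c(\cdot\,;x,\theta)$ for $E$-a.e. triple.

This is the exact equilibrium condition of Ameli et al. (2022), without their bound on the density of departures. Choosing an arrival time is equivalent to choosing a departure time. Their normalization $M=1$ is recovered by rescaling the argument of $V$. Every optimal arrival satisfies

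$$|a-\theta|\le \alpha x\,p(\|c\|_\infty)/\min\{\beta,\gamma\},$$

so a sufficiently long finite horizon gives the same equilibria.

Uniqueness always refers to the profile, which determines all speeds and equilibrium costs. Exchanges of places among indifferent travelers are not counted as multiplicity.

We use two identities throughout. For a.e. $a$,

$$\partial_aJ_c=\alpha\Big(1-\frac1{\rho(a)}\Big)-\beta\mathbf 1_{a<\theta}+\gamma\mathbf 1_{a>\theta},\qquad \rho(a)=\frac{p(c(a))}{p(c(d_c(a,x)))}. \tag{2}$$

The slope vanishes for an early traveler when $\rho=r$, and for a late traveler when $\rho=1/q$. Multiplying (1) by $V(c)$ and integrating gives

$$\int P(c(t))\,dt=\int x\,dm. \tag{3}$$

## 3. Equilibria with a Common Trip Length

In this section all trips have length $x$. The cumulative demand $A(t)=m\{\theta\le t\}$ is arbitrary. It may have atoms, gaps and any number of peaks.

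### 3.1. Response of the system

Given a profile $c$ and a time $t$, define

$$t_k=z_c^{-1}\big(z_c(t)+kx\big),\qquad k\in\mathbb Z. \tag{4}$$

A trip that starts at $t_k$ ends at $t_{k+1}$. Let $N_k$ be the mass that has arrived by $t_k$. The accumulation at $t_k$ is then $N_{k+1}-N_k$. Some travelers are early if $N_k>A(t_k)$, and some are late if $N_k<A(t_k)$. Together with (2), this suggests a problem on the sequence $(t_k)$ alone.

Call a sequence *cumulative of mass $M$* if it is nondecreasing, equals $0$ for all sufficiently negative $k$, and equals $M$ for all sufficiently large $k$.

**Definition 2.** Let $(A_k)$ be cumulative of mass $M$. The *chain problem* asks for a cumulative sequence $(N_k)$ of mass $M$ such that, with $n_k=N_{k+1}-N_k$ and $\rho_k=p(n_k)/p(n_{k-1})$,

$$1/q\le\rho_k\le r,\qquad N_k>A_k\Rightarrow\rho_k=r,\qquad N_k<A_k\Rightarrow\rho_k=1/q. \tag{5}$$

**Proposition 1.**

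*(i) The chain problem has exactly one solution. There is an integer $k_*$, depending only on $M,V,\alpha,\beta,\gamma$, such that $N_k=0$ if $A_{k+k_*}=0$, and $N_k=M$ if $A_{k-k_*}=M$.*

*(ii) If two data sequences have the same mass and $A_k\le A'_k$ for all $k$, then $N_k\le N'_k$ for all $k$.*

*(iii) Suppose that, for some constant $\kappa$, we have $A_k\ge A'_k+\kappa$ for $k\ge1$ and $A_k\le A'_k+\kappa$ for $k\le0$. Then $n_0\ge n'_0$.*

The proof is in Appendix A.

Solve the chain problem with data $A_k=A(t_k)$, and define

$$N_c(t)=N_0,\qquad \Psi(c)(t)=n_0 .$$

The map $\Psi$ takes the trip durations from the old profile $c$. It imposes the optimality conditions on the *new* accumulations.

**Proposition 2.** *For every profile $c$, the function $\Psi(c)$ is a compactly supported profile bounded by $M$. Moreover:*

*(i) If $c\ge c'$, then $\Psi(c)\ge\Psi(c')$. Adding demand also increases $\Psi(c)$ weakly.*

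*(ii) $\int\Psi(c)\,V(c)\,dt=Mx$.*

*(iii) The profile $c$ is an equilibrium if and only if $\Psi(c)=c$.*

The proof is in Appendix B. Part (i) has a simple interpretation. Slower traffic pushes the times $t_k$ away from $t$ in both directions, so more demand competes for the trips surrounding $t$.

### 3.2. Structure and uniqueness of the equilibrium

**Theorem 1.** *Suppose that all trips have the same length.*

*(i) The equilibria form a nonempty complete lattice under the pointwise order. The least equilibrium $\underline c$ gives every type its lowest equilibrium cost. The greatest equilibrium $\overline c$ gives every type its highest. Both increase weakly when demand is added.*

*(ii) If $c$ is an equilibrium and $P$ is strictly increasing on $[0,\|c\|_\infty]$, then $c=\underline c$.*

*(iii) The equilibrium is unique for every such demand and all $\alpha,\beta,\gamma$ if and only if $P$ is strictly increasing on $[0,\infty)$. If it is not, two desired arrival times suffice to produce multiple equilibria.*

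The proof is in Appendix C. Parts (i) and (ii) also apply to networks that can become hypercongested. In such a network at most one equilibrium avoids hypercongestion, and every traveler weakly prefers it to every other equilibrium.

### 3.3. Equilibrium calculation

Each value $\Psi(c)(t)$ comes from a finite convex program, given in Appendix A. Iterating $\Psi$ requires no step size.

**Proposition 3.**

*(i) The iterates $\Psi^j(0)$ increase to $\underline c$, and the iterates $\Psi^j(M)$ decrease to $\overline c$, almost everywhere.*

*(ii) If $P'\ge\kappa>0$ on $[0,M]$, then every profile $c\le M$ satisfies*

$$\|\Psi^j(c)-\underline c\|_{L^1}\le\frac{V(0)Mx}{\kappa V(M)}\Big(1-\frac{\kappa}{V(0)}\Big)^{j-1},\qquad j\ge1 .$$

The proof is in Appendix D.

## 4. Equilibria with Heterogeneous Trip Lengths

We now allow any joint distribution of trip lengths and desired arrival times. Define the threshold $c^\circ$ by

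$$V(c^\circ)=V(0)/r_*,$$

and put $c^\circ=\infty$ if this equation has no solution. While accumulation stays below $c^\circ$, no saving in travel time can compensate for early or late arrival.

**Theorem 2.** *Fix any $V,\alpha,\beta,\gamma$ satisfying Assumption 1.*

*(i) Every demand has at most one equilibrium with $\|c\|_\infty<c^\circ$. In it, everyone arrives on time. If $M<c^\circ$, there is exactly one equilibrium.*

*(ii) For every $\hat c>c^\circ$, there is a demand with a $C^\infty$, compactly supported density that has two distinct equilibria, both with $\|c\|_\infty<\hat c$. A positive mass of travelers has different costs in the two equilibria.*

The proof is in Appendix E. The demand in (ii) satisfies the regularity assumption that Ameli et al. (2022) place on demand. Taking $c^\circ$ infinite or finite gives the following answer to the uniqueness question.

**Corollary 1.** *The equilibrium is unique for every demand if and only if*

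$$\frac{V(c)}{V(0)}>\max\Big\{1-\frac\beta\alpha,\ \frac{\alpha}{\alpha+\gamma}\Big\}\qquad\text{for all }c\ge0 .$$

The mechanism behind (ii) is as follows. A traveler who loses distance in mid-trip must leave earlier to keep the same arrival time. The extra time needed is proportional to the pace *at departure*. Congestion in mid-trip therefore favors whichever schedule departs in faster traffic, even when both schedules cross the whole congested period.

We arrange one family of long trips that responds by moving later, and a second family that responds by moving earlier. Both moves add load to the middle of the rush hour. With enough classes in each family, this reinforcement outweighs the congestion that each class imposes on itself.

## 5. Examples

### 5.1. Multiplicity caused by hypercongestion

Let $V(c)=1-c$ on $[0,5/7]$, extended in any way that satisfies Assumption 1. Take $x=1$ and $(\alpha,\beta,\gamma)=(1,1/2,3)$, so that $r=2$ and $q=4$. A mass $1/2$ wishes to arrive at time $0$, and a mass $5/7$ at time $7/2$. The first group travels during $[-2,0)$. Table 2 gives two schedules for the second group.

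**Table 2. Two exact equilibria for the same demand**

| Schedule of the second group | Successive paces | Cost per member |
|---|---|---|
| Mass $5/7$ on $[0,7/2)$ | $1,\ 2,\ 7/2,\ 1$ | $7/2$ |
| Mass $1/7$ on $[0,7/6)$, then $4/7$ on $[7/6,7/2)$ | $1,\ 2,\ 7/6,\ 7/3,\ 1$ | $7/3$ |

All ratios of successive paces lie in $[1/4,2]$, so arriving on time is optimal by (2). The only early travelers face the ratio $r=2$ until their desired time, so they are indifferent. Both schedules are therefore equilibria. The first costs the second group 50% more.

### 5.2. Multiplicity without hypercongestion

Let $V(c)=1/(1+c)$, so that production is strictly increasing. With a common trip length, the equilibrium is always unique and Proposition 3 computes it.

With heterogeneous lengths, Theorem 2 gives multiple equilibria just above $c^\circ=r_*-1$. By (3), no two distinct equilibria are ordered. The lattice structure of Theorem 1 therefore fails for general demands.

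The Lyon experiment of Ameli et al. (2022) uses $\alpha=1$, $\beta=23/45$ and $\gamma=37/18$. For these preferences the threshold speed is $22/45$, or about 49%, of free-flow speed.

## 6. Conclusion

This paper identifies two separate causes of multiple equilibria in the bathtub model. With a common trip length, multiplicity requires hypercongestion. A best equilibrium always exists, and a monotone iteration finds it. With heterogeneous lengths, multiplicity can occur as soon as congestion makes rescheduling worthwhile. Beyond that point, any uniqueness theorem must restrict the demand.

Two questions remain. First, the demands in Theorem 2 are specially constructed and their equilibria are close together. We have not determined how far apart equilibria can be for empirical demands. Second, the iteration of $\Psi$ is a solution method, and its convergence does not imply stability of day-to-day behavior.

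## References

Adlakha S, Johari R (2013) Mean field equilibrium in dynamic games with strategic complementarities. *Operations Research* 61(4).

Akamatsu T, Wada K, Iryo T, Hayashi S (2021) A new look at departure time choice equilibrium models with heterogeneous users. *Transportation Research Part B* 148.

Ameli M, Lebacque JP, Alisoltani N, Leclercq L (2024) Collective departure time allocation in large-scale urban networks: A flexible modeling framework with trip length and desired arrival time distributions. arXiv:2402.04963.

Ameli M, Shirani Faradonbeh MS, Lebacque JP, Abouee-Mehrizi H, Leclercq L (2022) Departure time choice models in urban transportation systems based on mean field games. *Transportation Science* 56(6). arXiv:2101.02238.

Arnott R, Buli J (2018) Solving for equilibrium in the basic bathtub model. *Transportation Research Part B* 109.

Arnott R, Kokoza A, Naji M (2016) A model of rush-hour traffic dynamics in an isotropic downtown area. Working paper, University of California, Riverside.

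Bar-Gera H, Boyles SD, Ravner L (2026) Departure time choice with parametric heterogeneity: Equilibrium and instability. arXiv:2604.13831.

Crandall MG, Tartar L (1980) Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS* 78(3).

Daganzo CF (1985) The uniqueness of a time-dependent equilibrium distribution of arrivals at a single bottleneck. *Transportation Science* 19(1).

Fosgerau M (2015) Congestion in the bathtub. *Economics of Transportation* 4(4).

Glicksberg IL (1952) A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3(1).

Jin WL (2020) Generalized bathtub model of network trip flows. *Transportation Research Part B* 136.

Lamotte R, Geroliminis N (2018) The morning commute in urban areas with heterogeneous trip lengths. *Transportation Research Part B* 117.

Lindsey R (2004) Existence, uniqueness, and trip cost function properties of user equilibrium in the bottleneck model with multiple user classes. *Transportation Science* 38(3).

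Meunier F, Pradeau T (2014) The uniqueness property for networks with several origin-destination pairs. *European Journal of Operational Research* 237(1).

Smith MJ (1984) The existence of a time-dependent equilibrium distribution of arrivals at a single bottleneck. *Transportation Science* 18(4).

Tarski A (1955) A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5(2).

Vickrey WS (1969) Congestion theory and transport investment. *American Economic Review* 59(2).

Vickrey WS (2020) Congestion in midtown Manhattan in relation to marginal cost pricing. *Economics of Transportation* 21.

Zhong R, Xiong J, Huang Y, Zheng N, Lam WHK, Pan T, He B (2021) Dynamic user equilibrium for departure time choice in the basic trip-based model. *Transportation Research Part C* 128:103190.

## Appendix A. Proof of Proposition 1

For two solutions of chain problems, (5) implies

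$$N_k-A_k<N'_k-A'_k\ \Longrightarrow\ \rho_k\le\rho'_k. \tag{6}$$

Indeed, either $N_k<A_k$ and $\rho_k=1/q$, or $N'_k>A'_k$ and $\rho'_k=r$.

**Part (iii).** Suppose $n_0<n'_0$. Then $N_1<N'_1+\kappa$ or $N_0>N'_0+\kappa$.

In the first case, we claim that $n_{k-1}<n'_{k-1}$ and $N_k<N'_k+\kappa$ for all $k\ge1$. If this holds at $k$, then (6) gives $\rho_k\le\rho'_k$. Hence $n_k<n'_k$, and so $N_{k+1}<N'_{k+1}+\kappa$. This proves the claim, which contradicts $n_k=n'_k=0$ for large $k$.

In the second case, suppose $n_k<n'_k$ and $N_k>N'_k+\kappa$ at some $k\le0$. Then (6) gives $\rho_k\ge\rho'_k$. Hence $n_{k-1}<n'_{k-1}$ and $N_{k-1}>N'_{k-1}+\kappa$. Induction toward $-\infty$ gives the same contradiction.

**Part (ii).** Suppose $\max_k(N_k-N'_k)>0$, and let $k$ be the largest maximizer. Then $n_{k-1}\ge n'_{k-1}$ and $n_k<n'_k$, so $\rho_k<\rho'_k$. But $N_k-A_k>N'_k-A'_k$, which contradicts (6).

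**Part (i).** Uniqueness follows from (ii).

Let $k_*$ be a positive integer with $r_*^{k_*}>p(M)/p(0)$. All $n_k$ lie in $[0,M]$. By (5), the inequality $N_k>A_k$ therefore cannot hold at $k_*$ consecutive indices, and neither can $N_k<A_k$. Since $N$ and $A$ are nondecreasing, this gives the stated property of $k_*$.

For existence, extend $u=\log p$ to a continuous, strictly increasing function on $\mathbb R$, and let $\Phi'=u$. For large $K$, minimize

$$\sum_{k=-K}^{K-1}\Phi(N_{k+1}-N_k)+\sum_{|k|<K}\Big[(N_k-A_k)_+\log r+(A_k-N_k)_+\log q\Big]$$

over real $N_k$, subject to $N_{-K}=A_{-K}=0$ and $N_K=A_K=M$. The first sum is bounded below by convexity and the second is coercive, so a minimizer exists. Its optimality conditions are (5) for $|k|<K$, with $\log\rho_k=u(n_k)-u(n_{k-1})$.

Suppose that the smallest increment $n_k$ is negative. Since $A_k\le A_{k+1}$, either $N_k>A_k$ or $N_{k+1}<A_{k+1}$. The first gives $n_{k-1}<n_k$ and the second gives $n_{k+1}<n_k$. Both contradict minimality, so $N$ is nondecreasing.

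For large $K$, the bound on consecutive indices gives $n_{-K}=n_{K-1}=0$. Extending $N$ by constants then satisfies (5) at every index. ∎

## Appendix B. Proof of Proposition 2

Replacing $t$ by $t_k$ shifts the sequence (4). By uniqueness, $N_k=N_c(t_k)$, and hence

$$\Psi(c)(t)=N_c(t_1)-N_c(t).$$

By Proposition 1(i) and (ii), the function $N_c$ is nondecreasing, vanishes near $-\infty$, and equals $M$ near $+\infty$. Thus $\Psi(c)$ is measurable, compactly supported and between $0$ and $M$.

**Part (i).** If $c\ge c'$, then $t_k\ge t'_k$ for $k\ge1$ and $t_k\le t'_k$ for $k\le0$. Apply Proposition 1(iii) with $\kappa=0$. For two demands $m\ge m'$ and one profile, apply it with $\kappa=A(t)-A'(t)$.

**Part (ii).** Put $\widetilde N=N_c\circ z_c^{-1}$. The integral equals $\int[\widetilde N(s+x)-\widetilde N(s)]\,ds=Mx$.

**Part (iii): fixed points are equilibria.** Suppose $c=\Psi(c)$. Let $N$ be the right-continuous version of $N_c$. For $\xi\in(0,M)$, pair the quantiles

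$$a(\xi)=\inf\{t:N(t)\ge\xi\},\qquad\theta(\xi)=\inf\{t:A(t)\ge\xi\},$$

and let $E$ be the resulting image of Lebesgue measure. The mass on the road at $t$ is $N(t_1)-N(t)$, which equals $c(t)$ a.e. This proves (1).

The map $t\mapsto t_{-1}$ is bi-Lipschitz. Hence, for a.e. $t$, the ratio $\rho(t)$ in (2) equals $\rho_0$ in the chain through $t$. In particular $1/q\le\rho\le r$ a.e., so on-time arrival is optimal for every type.

If $a(\xi)<\theta(\xi)$, then $N\ge\xi>A$ between these two times. There $\rho=r$ a.e., so $a(\xi)$ costs the same as $\theta(\xi)$. If $a(\xi)>\theta(\xi)$, the same argument applies with $\rho=1/q$. Thus every traveler chooses optimally.

**Part (iii): equilibria are fixed points.** Let $c$ be an equilibrium and put $N(t)=E\{a\le t\}$. Use the representative $c(t)=N(t_1)-N(t)$. Then

$$\rho(t)=\frac{p\big(N(t_1)-N(t)\big)}{p\big(N(t)-N(t_{-1})\big)}$$

is right-continuous, has left limits, and equals $1$ near $\pm\infty$.

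Let $S$ be the support of the arrival measure. By compactness and continuity, each $a\in S$ is optimal for some type. The one-sided versions of (2) give $\rho(a-)\le r$ and $\rho(a)\ge1/q$.

On each component of $\mathbb R\setminus S$, the function $N$ is constant, so $\rho$ is nondecreasing. The bounds at the ends of the component give $1/q\le\rho\le r$ throughout it. Both bounds also hold at the points of $S$ where $\rho$ is continuous. By right-continuity they hold everywhere. Consequently every cost function is nonincreasing before $\theta$ and nondecreasing after $\theta$.

If $N(t)>A(t)$, some optimizing traveler has $a\le t<\theta$. That traveler's cost is constant on $[a,\theta]$, so $\rho(t)=r$. Likewise, $N(t)<A(t)$ gives a traveler with $\theta\le t<a$, and then $\rho(t)=1/q$.

Hence $(N(t_k))_k$ solves the chain problem for every $t$, and $c=\Psi(c)$. ∎

## Appendix C. Proof of Theorem 1

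**Part (i).** The profiles with $0\le c\le M$ form a complete lattice under essential suprema and infima. Tarski (1955) proved that the fixed points of an order-preserving self-map $\Psi$ of a complete lattice form a nonempty complete lattice. Its extreme elements are $\inf\{c:\Psi(c)\le c\}$ and $\sup\{c:\Psi(c)\ge c\}$.

Proposition 2 now gives the lattice of equilibria. For two demands $m\ge m'$, apply these formulas on the lattice of the larger demand to obtain the comparison. Finally, $c\ge c'$ implies $J_c\ge J_{c'}$ pointwise, which gives the statement about costs.

**Part (ii).** We have $\underline c\le c$, and (3) gives $\int P(\underline c)=\int P(c)$. Strict monotonicity of $P$ forces $c=\underline c$.

**Part (iii).** Sufficiency follows from (ii). For necessity, we use back-to-back masses of travelers, as in Arnott, Kokoza, and Naji (2016).

A *train* of $K$ batches with total mass $W$ is a list $n_1,\dots,n_K>0$ with sum $W$ and $p(n_{k+1})=rp(n_k)$. Fix $K$ and let $W$ range over a compact subset of $(0,\infty)$. For $r$ close to $1$, the train exists, is unique, and is continuous in $W$. This is because its mass is a continuous, strictly increasing function of $n_1$ that tends to $Kn_1$ as $r\downarrow1$.

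If each batch departs when the previous one arrives, the train has duration

$$D_K(W)=x\sum_k\frac{n_k}{P(n_k)}\ \longrightarrow\ \frac{xW}{P(W/K)}\qquad(r\downarrow1).$$

Suppose that $P$ is not strictly increasing. We find $K<K'$ and, for every $r$ close to $1$, a mass $W$ with $D_K(W)=D_{K'}(W)$. At least one of the following cases occurs.

- *$P$ is constant on an interval.* Choose $K$, $K'=K+1$ and $W$ so that $W/K$ and $W/K'$ lie in its interior. For $r$ close to $1$, all batches of both trains lie in the interval. The two durations are then equal.
- *$P(c_1)>P(c_2)$ for some $0<c_1<c_2$.* By continuity we may assume $c_2/c_1=K'/K$ for integers $K<K'$. In the limit $r\downarrow1$, we have $D_K>D_{K'}$ at $W=Kc_2$. The reverse inequality holds at a small fixed $W$, because $P'(0)>0$. Both inequalities persist for $r$ close to $1$, and the intermediate value theorem applies.

Write $D$ for the common duration, and start either train at time $0$. Give its members the desired arrival time $D$.

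Let $K_0$ be the largest integer for which $r^{K_0}p(0)$ does not exceed the larger of the two initial paces $p(n_1)$. For $r$ close to $1$ we have $K_0\ge1$. Add a preceding train with paces $rp(0),\dots,r^{K_0}p(0)$ that ends at time $0$. Give its members the desired arrival time $0$.

Choose $\alpha=1$ and $\beta=1-1/r$. Choose $\gamma$ so that $q\ge p(M)/p(0)$.

In both schedules, $\rho$ is the ratio of the current batch's pace to the previous batch's pace, with empty periods counted as batches of mass zero. This ratio lies in $[1/q,r]$, and it equals $r$ from the second batch of each train to its last. By (2), every traveler chooses optimally.

The two schedules serve the same demand. Their profiles take $K$ and $K'$ distinct values on $(0,D)$, so they are different equilibria. ∎

## Appendix D. Proof of Proposition 3

**Part (i).** Put $c_j^-=\Psi^j(0)$ and $c_j^+=\Psi^j(M)$. These sequences are increasing and decreasing, respectively, and they enclose every equilibrium. It remains to show that their limits are fixed points.

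Let $c$ be either limit. The times (4) converge to those of $c$. For $t$ outside a countable set, none of the limiting times is a jump of $A$, so the chain data converge. By Proposition 1(i), the chain solutions equal $0$ or $M$ outside a fixed finite set of indices. Conditions (5) pass to limits and have a unique solution, so the chain solutions converge. Hence $\Psi(c)=c$ a.e.

**Part (ii).** For $j\ge1$, put $\mathcal G_j=\int[P(c_j^+)-P(c_j^-)]\,dt$. Proposition 2(ii) gives $\int c_{j+1}^\pm V(c_j^\pm)=Mx$. Therefore

$$\mathcal G_j=\int(c_j^+-c_{j+1}^+)V(c_j^+)+\int(c_{j+1}^--c_j^-)V(c_j^-)\le\frac{V(0)}\kappa\,(\mathcal G_j-\mathcal G_{j+1}).$$

Thus $\mathcal G_{j+1}\le(1-\kappa/V(0))\,\mathcal G_j$. Also,

$$\mathcal G_1\le V(0)\int c_1^+=\frac{V(0)Mx}{V(M)}.$$

Both $\Psi^j(c)$ and $\underline c$ lie between $c_j^-$ and $c_j^+$, so their $L^1$ distance is at most $\mathcal G_j/\kappa$. ∎

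## Appendix E. Proof of Theorem 2

### E.1. Equilibria with restricted choices

Let $\mathcal Z$ be the set of Lipschitz functions $z$ with $z(0)=0$ and $V(M)\le z'\le V(0)$. It is convex, and it is compact under locally uniform convergence. Define $d_z$ and $J_z$ by the formulas of Section 2.

**Lemma 1.** *Let $a_z(\xi,x,\theta)$ be jointly continuous on $\mathcal Z\times[0,1]\times\operatorname{supp}m$. There is a pair $(E,c)$ satisfying (1) in which almost every traveler minimizes cost over the arrival times $\{a_{z_c}(\xi,x,\theta):\xi\in[0,1]\}$.*

*Proof.* Let $\mathcal E$ be the weakly compact convex set of measures on $[0,1]\times\operatorname{supp}m$ with marginal $m$. For $(z,e)\in\mathcal Z\times\mathcal E$, put

$$c(t)=e\{d_z(a_z,x)\le t\}-e\{a_z\le t\},\qquad\tilde z(t)=\int_0^tV(c).$$

Along a convergent sequence of pairs $(z,e)$, the departure and arrival distributions converge weakly. Hence $c$ converges outside a countable set, and $\tilde z\in\mathcal Z$ is continuous in $(z,e)$.

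Let $\mathcal B(z)$ be the set of $e\in\mathcal E$ with $\int[J_z(a_z)-\min_\xi J_z(a_z)]\,de=0$. It is nonempty, since each type can choose its smallest minimizer. It is convex, and it has closed graph because the integrand is jointly continuous.

A closed-graph correspondence with nonempty convex values, from a compact convex subset of a Hausdorff locally convex space to itself, has a fixed point (Glicksberg 1952). Apply this to $(z,e)\mapsto\{\tilde z\}\times\mathcal B(z)$. ∎

### E.2. Part (i)

If $\|c\|_\infty<c^\circ$, then $1/q<\rho<r$ in (2). On-time arrival is therefore the unique optimum of every type. When $M<c^\circ$, Lemma 1 with $a_z=\theta$ provides an equilibrium.

It remains to show that on-time arrival determines the profile. Suppose $c^1\ne c^2$ both satisfy (1) with $a=\theta$. Add constants to their distance functions so that $z^1=z^2$ near $+\infty$. Let $t_0$ be the smallest time such that they agree on $[t_0,\infty)$. For $h>0$, put

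$$Y=\max_{t\ge t_0-h}|z^1(t)-z^2(t)|>0.$$

For each type, let $d^i$ be its departure time and put $\hat d^i=\max\{d^i,t_0-h\}$. If $\hat d^1<\hat d^2$, then

$$z^1(\theta)-z^1(\hat d^1)\le x=z^2(\theta)-z^2(\hat d^2).$$

This gives $z^1(\hat d^2)-z^1(\hat d^1)\le2Y$. By symmetry, $|\hat d^1-\hat d^2|\le2Y/V(M)$ for every type.

Moreover, $\hat d^1=\hat d^2$ unless $d^1$ or $d^2$ lies in $(t_0-h,t_0)$. The mass $m_h$ of such types tends to $0$ with $h$. Therefore

$$Y\le\max_{[0,M]}|V'|\int_{t_0-h}^\infty|c^1-c^2|\,dt\le\max_{[0,M]}|V'|\,\frac{2m_h}{V(M)}\,Y,$$

which is impossible for small $h$. ∎

### E.3. Part (ii)

We first build a demand with finitely many classes and then smooth it. The parameters are chosen in this order: $\mu$ small, $n$ large, $\varepsilon$ small, $\zeta$ small.

**Step 1. A background pattern.**

We describe trips as intervals of the distance coordinate $s=z(t)$. A *batch* is a mass of travelers occupying one such interval. A finite collection of batches determines the accumulation, the pace $\pi(s)$, and the time $t=\int_0^s\pi$. We give each batch its arrival time in this pattern as its desired arrival time.

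Put

$$p_0=p(0),\qquad\eta=\frac{\min\{\beta,\gamma\}\,p_0}{4\alpha},\qquad\bar p=r_*p_0+\eta .$$

Choose an integer $j_0\ge(r_*-1)p_0/\eta$, and choose $Q\ge2$ with $3\eta(Q-1)>2\bar p$. Let $\ell_j=4Q^{j_0+1-j}$ for $0\le j\le j_0+1$.

A *site* is an interval of length $2\ell_0$, with local coordinates $[-\ell_0,\ell_0)$. Place $4n$ sites consecutively, in four blocks of $n$ sites ordered as

$$L_1,\quad L_2,\quad R_1,\quad R_2 .$$

A *tower* in a site consists of batches on $[-\ell_j,\ell_j)$ for $1\le j\le j_0$. Their masses are chosen to raise the pace from $p_0$ to $r_*p_0$ in $j_0$ equal steps. Each step is at most $\eta$.

The rest of the construction depends on which of $r$ and $q$ is smaller.

| | Case $r\le q$ | Case $q<r$ |
|---|---|---|
| Sites with a tower | $R_1,R_2$ | $L_1,L_2$ |
| Coefficient $\chi$ | $\alpha-\beta$ | $\alpha+\gamma$ |
| Set $B$ | $[0,\frac14)$ | $[-1,\frac14)\cup[1,3)$ |
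| Trigger interval | $[0,\frac14)$ | $[1,3)$ |
| On-time position $\delta^*$ | $1$ | $0$ |

At this stage, in both cases, $\chi$ times the central pace of an $R$ site equals $\alpha$ times the central pace of an $L$ site.

Now add *small batches*, whose masses are set by a parameter $\mu>0$.

- In each $R$ site, put a batch on each component of $B$, raising the pace there by $6\mu/\chi$. Call the batch on the trigger interval the *trigger* of that site.
- In each $L_i$ site, put two nested batches that raise the pace by $\mu\varphi_i/\alpha$, where

$$\varphi_1=\mathbf 1_{[-1,2)}+\mathbf 1_{[-1/2,1/2)},\qquad\varphi_2=\mathbf 1_{[-1,2)}+\mathbf 1_{[1/2,3/2)} .$$

Take $\mu$ small enough that these increases are at most $\eta$ and the accumulation stays below $\hat c$. Then $\pi\le\bar p$. All batch departures and arrivals occur at distinct times.

**Step 2. Each batch strictly prefers to be on time.**

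Shift a trip along the $s$-axis, and let $\pi_d$ and $\pi_a$ be the paces at its two ends. The derivative of its cost with respect to the shift is

$$(\alpha-\beta)\pi_a-\alpha\pi_d\ \ \text{when early},\qquad(\alpha+\gamma)\pi_a-\alpha\pi_d\ \ \text{when late}. \tag{7}$$

Moving away from the on-time position therefore raises the cost at a rate of at least $\alpha(4\eta-|\pi_a-\pi_d|)$.

Shift tower batch $j$ by $\delta$, where $0<|\delta|\le(Q-1)\ell_j$. The two end paces differ by at most $\eta$, except while one end crosses $[-\ell_{j+1},\ell_{j+1}]$. This crossing has length $2\ell_{j+1}$ and begins only at $|\delta|=(Q-1)\ell_{j+1}$. The cost increases by at least $3\alpha\eta|\delta|$ before the crossing begins. From then on it increases by at least $\alpha(3\eta|\delta|-2\bar p\,\ell_{j+1})>0$.

For $|\delta|>(Q-1)\ell_j$, the schedule penalty alone is at least $4\alpha\eta|\delta|$. This exceeds $2\alpha\bar p\,\ell_j$, which bounds the whole on-time cost.

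For a small batch, the end paces differ by at most $\eta$ when $|\delta|\le4(Q-1)$. For larger shifts the penalty again exceeds the on-time cost.

Thus on-time arrival is the unique optimum of every batch. In addition, the four one-sided paces at the two ends of a batch lie within $\eta$ of one another.

**Step 3. Long trips with exactly two optima.**

For $i\in\{1,2\}$ and $1\le k\le n$, define a *test class* $(i,k)$ in family $i$, for now with zero mass. It travels from the $k$th site of $L_i$, counted from the right, to the $k$th site of $R_i$, counted from the left. Its trip length is the distance between the centers of these two sites.

*Position $\delta$* means that the trip starts and ends at displacement $\delta$ from these centers. The desired arrival time of the class corresponds to position $\delta^*$. The other position in $\{0,1\}$, namely $1-\delta^*$, arrives exactly when the trigger of the arrival site departs.

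Let $G(\delta)$ be the cost. On the side of $\delta^*$ that contains $1-\delta^*$, formula (7) gives

$$G'(\delta)=\mu\big(6\cdot\mathbf 1_B(\delta)-\varphi_i(\delta)\big),\qquad|\delta|<\ell_{j_0}.$$

This is positive on $(0,\frac14)$ and negative on $(\frac14,1)$. Its integral over $[0,1]$ is $\mu(\frac64-\frac32)=0$. It is negative on $(-1,0)$ when $r\le q$, and positive on $(1,3)$ when $q<r$.

On the other side of $\delta^*$, the cost increases away from $\delta^*$ at rate $(\beta+\gamma)\pi_a+O(\mu)$. Hence, for small $\mu$, the minimizers of $G$ on $[-1,3]$ are exactly $0$ and $1$. At both, the left slope is strictly negative and the right slope is strictly positive.

For larger shifts, note that the trip length is a multiple of $2\ell_0$. Both ends avoid the small batches unless $\delta\in[-1,3]+2\ell_0\mathbb Z$. Outside this set both paces lie in $[p_0,r_*p_0]$, so by (7) the cost does not decrease as the trip moves outward.

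Each further passage through this set lowers the cost by at most $O(\mu)$. It is preceded by a stretch of length at least $1$ on which both end paces equal $p_0$, and this stretch raises the cost by at least $4\alpha\eta$. Thus $0$ and $1$ are the only global minimizers, once $\mu$ is below a bound that does not depend on $n$.

**Step 4. Two self-supporting assignments.**

Give each test class mass $\varepsilon$, and shift its desired time by $\varepsilon h_{ik}$, with $h_{ik}$ to be chosen. Keep all trip lengths and the desired times of all batches fixed.

From now on, position $\delta^*$ means arriving on time, and position $1-\delta^*$ means arriving when the trigger departs. Consider two assignments:

- **I:** family 1 takes position $0$ and family 2 takes position $1$.
- **II:** family 1 takes position $1$ and family 2 takes position $0$.

In both, the batches arrive on time.

Each assignment determines a unique traffic pattern. Indeed, going backward in time, each of the finitely many arrivals and departures is determined by the pattern after it. For small $\varepsilon$ these events keep their order, and their times are $C^1$ functions of $\varepsilon$.

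*First-order response of a site.* To first order, the test classes add the load $\varepsilon f(t)$, where $f$ is the sum of the indicators of their unperturbed travel periods. Movements of their own endpoints, including those caused by the $h_{ik}$, affect distances only at second order.

Regard a site as a fixed time interval. Let $\varepsilon w(t)$ be the first-order loss of distance between $t$ and the end of the site. Then $w$ vanishes at the end of the site. Between batch departures,

$$-w'(t)=|V'(c(t))|\,f(t), \tag{8}$$

where $c$ is the background profile.

Consider a batch that departs at $d$ and arrives at $a$. Let $v_->v_+$ be the speeds just before and just after $d$. To arrive on time, the batch must leave earlier by $\varepsilon\,(w(d+)-w(a))/v_+$, to first order. Hence

$$w(d-)-w(d+)=\Big(\frac{v_-}{v_+}-1\Big)\big(w(d+)-w(a)\big). \tag{9}$$

Equations (8) and (9) are linear in $f$ and involve only the given site. If $f\ge0$, backward induction shows that $w$ is nonincreasing. The total loss in the site is then at least $\int|V'(c)|f\,dt$.

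Take $f$ to be the indicator of the local window $[0,1)$. Denote the total loss by $\Lambda_i$ in an $L_i$ site and by $\Gamma$ in an $R$ site. As $\mu\to0$, the contributions of the small batches to (8) and (9) vanish. So $\Lambda_1$ and $\Lambda_2$ tend to the same positive limit, and $\Gamma$ tends to a positive limit. Fix $\mu$ small enough that, in addition to the earlier requirements,

$$H_0:=\min\{\Lambda_2,\ \Gamma,\ \Lambda_2-\Lambda_1+\Gamma\}>0 .$$

*Comparison of the assignments.* Passing from I to II changes $f$ only on the windows. It subtracts $1$ in the $L_1$ and $R_2$ sites, and adds $1$ in the $L_2$ and $R_1$ sites.

Let $\varepsilon H_{ik}$ be the resulting additional loss of distance in the sites strictly between the two end sites of class $(i,k)$. Counting those sites gives

$$H_{1k}=-(k-1)\Lambda_1+n\Lambda_2+(k-1)\Gamma,\qquad H_{2k}=(k-1)\Lambda_2+n\Gamma-(k-1)\Gamma .$$

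Each $H_{ik}/n$ is a convex combination of the three numbers defining $H_0$. Therefore $H_{ik}\ge nH_0$.

A loss of distance advances the departure by that loss times the pace at departure. Let $\pi_i(\delta)$ be the background pace at local coordinate $\delta$ of an $L_i$ site. For $\delta\in\{0,1\}$, the costs of class $(i,k)$ in the two patterns satisfy

$$G^{\rm II}(\delta)-G^{\rm I}(\delta)=\varepsilon\big[\alpha\pi_i(\delta)H_{ik}+C_i(\delta)\big]+o(\varepsilon). \tag{10}$$

Here $C_i(\delta)$ collects the effects within the two end sites, including the displacement of the trigger. By the linearity and locality of (8) and (9), it does not depend on $n$, $k$ or the $h_{ik}$.

For $\sigma\in\{\mathrm I,\mathrm{II}\}$, put $\Delta^\sigma_{ik}=G^\sigma(0)-G^\sigma(1)$. The quantity $\alpha(\pi_i(0)-\pi_i(1))$ equals $\mu$ for $i=1$ and $-\mu$ for $i=2$. We can therefore fix $n$ so large that:

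- the coefficient of $\varepsilon$ in $\Delta^{\rm II}_{ik}-\Delta^{\rm I}_{ik}$ is positive for every class of family 1 and negative for every class of family 2;
- every bracket in (10) is positive.

*Choice of desired times.* Since $G(0)=G(1)$ at $\varepsilon=0$, we can write

$$\Delta^\sigma_{ik}=\varepsilon\,(b^\sigma_{ik}+\kappa_ih_{ik})+o(\varepsilon),$$

with $b^\sigma_{ik}$ independent of the shifts. To identify $\kappa_i$, let $T(a)$ be the background travel time of the class. Increasing $\theta$ changes the on-time cost at rate $\alpha T'(\theta)$. It changes the other cost at rate $\beta$ when $r\le q$, and at rate $-\gamma$ when $q<r$. The difference of these rates is a one-sided slope of the cost at the on-time position. This is nonzero by Step 3, so $\kappa_i\ne0$.

Choose $h_{ik}=-(b^{\rm I}_{ik}+b^{\rm II}_{ik})/(2\kappa_i)$. For all small $\varepsilon>0$,

$$\Delta^{\rm I}_{1k}<0<\Delta^{\rm II}_{1k},\qquad\Delta^{\rm II}_{2k}<0<\Delta^{\rm I}_{2k}. \tag{11}$$

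In each assignment, every test class strictly prefers its assigned position to the other one.

**Step 5. Smoothing and global optimality.**

Replace each batch and each test class by a $C^\infty$ density of the same mass, supported within distance $\zeta$ of its type. For small $\zeta$ these supports are disjoint. This is the required demand, and it is the same for both assignments.

Fix an assignment $\sigma$ and restrict choices as follows. Members of batches, and of test classes assigned to $\delta^*$, must arrive on time. A member of any other test class chooses an arrival time in the interval between the first and last departures of its trigger. Call this interval the *trigger span*. Its endpoints are continuous in $z$, so Lemma 1 gives a restricted equilibrium $c^{\sigma,\zeta}$.

Let $\zeta\to0$, and take a subsequence along which the distance functions converge. The arrival times of each class converge uniformly to a single time, and so do its departure times. The limit obeys the rules of assignment $\sigma$, so it is the unique pattern of Step 4. Thus, by taking first $\varepsilon$ and then $\zeta$ small, we make all event times arbitrarily close to those of the background pattern. The same holds for the cost functions, uniformly on compact sets.

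Optimal arrival times stay in a fixed bounded set. By Steps 2 and 3, every unrestricted minimizer therefore lies in a prescribed small neighborhood of one of the background optima of its class. Choose these neighborhoods, and the corresponding departure periods, to stay clear of all other batch events. The test classes add at most $2n\varepsilon$ to the accumulation. For small $\varepsilon$ and $\zeta$, we obtain the following.

- *For a member of a batch,* both end paces lie between the corresponding one-sided background values, up to $O(n\varepsilon)$. They differ by less than $2\eta$. By (7), the cost strictly decreases before the member's desired time and strictly increases after it.
- *For a test traveler near $\delta^*$,* neither end is near a batch event. The strict slopes of Step 3 persist, so the only minimizer in this neighborhood is the traveler's desired time.
- *For a test traveler near $1-\delta^*$,* the only nearby batch event is the departure of the trigger. The cost strictly decreases before the trigger span and strictly increases after it. All minimizers in this neighborhood lie in the span.

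Now fix $\varepsilon$. As $\zeta\to0$, the costs at the desired time and throughout the trigger span converge to the two costs compared in (11). For small $\zeta$, every test traveler therefore has all its global minimizers in its assigned set. So each restricted equilibrium is an equilibrium in the sense of Definition 1.

For small $\varepsilon$, both profiles stay below $\hat c$. They differ by $\varepsilon$ on a subinterval of every window. Finally, the brackets in (10) are positive, so every test traveler pays strictly more in equilibrium II than in equilibrium I. ∎
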